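\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf Quantile Policy Effects with Too Many Interactive Fixed Effects:\\ Two Thresholds and a Cauchy Limit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the quantile random-coefficient model of Xu, Gao, Oka and Whang, the policy term is a treatment indicator times an unrestricted time path, so it has the form of a factor. One superfluous factor therefore leaves the policy effects unidentified. We determine what the least squares estimator does in this case. The answer depends on the design effect $1+\omega$ caused by weak correlation among the treated groups. With $S$ groups, $T$ dates, $T_1$ post-policy dates and normal errors, there are three regimes. For $\omega\le\sqrt{S/T}$, superfluous factors have no first-order effect, despite the lack of identification. For $\sqrt{S/T}<\omega<\sqrt{S/T_1}$, the estimator is asymptotically normal at rate $\sqrt S$, with an explicit variance inflation. For $\omega>\sqrt{S/T_1}$, it is inconsistent, and its unnormalized error converges to a Cauchy law with explicit scale. The limits do not depend on the number of superfluous factors. Both thresholds persist without normality, and a Cauchy limit also occurs under independent heteroskedastic errors.
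\end{abstract}

\section{Introduction}

Interactive fixed effects are widely used to evaluate policies when treated and control groups do not follow parallel trends (Bai, 2009; Gobillon and Magnac, 2016). Xu, Gao, Oka and Whang (2022), henceforth XGOW, combine them with the grouped quantile regression of Chetverikov, Larsen and Palmer (2016). They run a quantile regression in each group-time cell. They then fit the resulting coefficients by least squares, using a factor structure and a separate policy effect for each post-policy date. Their theory takes the number of factors as given.

When this number is in doubt, the usual advice is to choose it generously. The basis for the advice is Moon and Weidner (2015). They prove that least squares with too many factors is consistent whenever the errors are exogenous and their spectral norm has the usual order. Under i.i.d.\ normal errors, they also prove that the limit distribution is unchanged. Both results concern a fixed number of regressors, every linear combination of which has high rank. Low-rank regressors are explicitly excluded. Other procedures that tolerate an overstated rank are studied by Barigozzi and Cho (2020), Fan and Liao (2022), Choi, Kwon and Liao (2023), and Liao, Tong, Wang and Xiu (2026). Cardoso, Ferman and Fernandes (2026) show that estimated factors can absorb heterogeneous treatment effects. They also note, and illustrate by simulation, that factors collinear with the treatment can produce multiple minima.

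The model of XGOW is as far as possible from the high-rank case. The number of policy regressors diverges, and every linear combination of them has rank at most one. A single extra factor can reproduce the whole path of policy effects. This situation arises naturally: when treatment is correlated with the loadings, the selection rule of XGOW begins by choosing exactly one factor too many (Proposition~\ref{p:rank}). We ask what the estimator then estimates. We know of no earlier limit theory for this case, and we obtain three results.

First, we find the limit distribution under normal errors, for any fixed numbers of true and superfluous factors. The errors may contain a shock of order $S^{-1/2}$ that is shared by the treated groups. With the correct number of factors, this shock only multiplies the asymptotic variance by a constant $1+\omega$. With too many factors there are two thresholds in $\omega$. Efficiency relative to the correctly specified estimator is lost at the first, and consistency is lost at the second. Beyond the second threshold, a shock of vanishing size causes an error of order one with a Cauchy limit. The consistency theorem of Moon and Weidner rules out such behaviour for high-rank regressors.

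Second, we show that the two thresholds and the variance inflation, averaged over dates, are the same for all i.i.d.\ innovations with more than four moments.

Third, we show that correlation is not needed for the failure. A Cauchy limit arises with independent errors whose variances differ between treated and control groups and between the two periods.

The first threshold is the detection threshold for a weak factor (Baik, Ben Arous and P\'ech\'e, 2005; Onatski, 2012). Our proof reduces least squares to the maximization of a random quadratic function on a sphere. Beyond the second threshold, this problem resembles a spherical spin glass in a weak external field, and we borrow from that literature the idea of separating the top eigenvalue from the rest (Baik, Collins-Woodfin, Le Doussal and Wu, 2021; Landon and Sosoe, 2022). Ratio limits under a failure of identification are familiar from simultaneous equations (Phillips, 1989).

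Section~\ref{s:model} describes the model and the estimator. Section~\ref{s:asy} states the assumptions and results, and Section~\ref{s:te} applies them to the treatment parameters. Section~\ref{s:con} concludes. All proofs are in the Supplementary Materials.

\section{Model and Estimation}\label{s:model}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a subspace or matrix $A$, the orthogonal projection onto $A$ or its column space is $P_A$, and $M_A:=I-P_A$.

\subsection{Model}

Individuals $i$ are sampled from groups $s=1,\dots,S$ at dates $t=1,\dots,T$. The first $T_0$ dates precede the policy and the remaining $T_1$ follow it. Treated groups have $d_s=1$ and the others have $d_s=0$. The $u$th conditional quantile of the outcome $y_{ist}$ given covariates $z_{ist}$ is $z_{ist}'\alpha_{st}(u)$, and the $j$th coefficient satisfies
\begin{equation}\label{e:model}
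\alpha_{jst}(u)=\delta_{jt}(u)d_s+f_{jt}(u)'\lambda_{js}(u)+\eta_{jst}(u),\qquad \delta_{jt}(u)=0\ \text{ for } t\le T_0 .
\end{equation}
This is the model of XGOW without group-level covariates. A constant or additive effects can be counted among the factors. Each pair $(j,u)$ is estimated separately, so we drop these indices until Section~\ref{s:te}. The true number of factors is $r\ge0$. The loadings form the $S\times r$ matrix $\Lambda$, the factors form the $T\times r$ matrix $F$, and the errors form the $S\times T$ matrix $\eta$, with columns $\eta_{\cdot t}$. Let $\Pi$ be the projection of $\R^T$ onto the first $T_0$ coordinates.

\subsection{Estimation}

\textit{Step 1.} Estimate $\alpha_{st}$ by quantile regression in cell $(s,t)$, and collect the estimates in the $S\times T$ matrix $Y:=(\widehat\alpha_{st})$.

\medskip\noindent
\textit{Step 2.} For a chosen number of factors $R$, minimize
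\begin{equation}\label{e:ssr}
\|Y-d\delta'-\Theta\|_F^2\qquad\text{subject to }\Pi\delta=0,\quad \operatorname{rank}\Theta\le R .
\end{equation}

We study the global minimizer $\widehat\delta^R$. If $R>r$, the pairs $(\delta+x,\Lambda F'-dx')$ with $\Pi x=0$ are all admissible and all give the same distribution of the data. Hence no $\delta_t$ with $t>T_0$ is identified in the fitted model.

A geometric form of \eqref{e:ssr} will be useful. Let $L$ be an $R$-dimensional space that contains the columns of $\Theta$. Given $L$, the minimum is $\|M_LY\Pi\|_F^2+\|M_{L+\R d}Y(I-\Pi)\|_F^2$. If $d\notin L$, put $V:=L+\R d$ and let $n$ be the unit normal to $L$ in $V$. The criterion and the estimator are then
\begin{equation}\label{e:Q}
\mathcal Q(V,n):=\|M_VY\|_F^2+\|\Pi Y'n\|^2,\qquad \widehat\delta^R=\frac{(I-\Pi)Y'n}{n'd}.
\end{equation}
If $d\in L$, the criterion is at least $\mathcal Q(L+\R n,n)$ for any unit $n\perp L$, and then $n'd=0$.

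We therefore minimize $\mathcal Q$ over the compact set of pairs with $\dim V=R+1$, $d\in V$, $n\in V$, $\|n\|=1$ and $n'd\ge0$. Ties are broken by any measurable rule that uses only the function $\mathcal Q$. If $n'd=0$, we set $|\widehat\delta^R_t|=\infty$. In Theorem~\ref{t:main} this has vanishing probability for every such rule, so \eqref{e:ssr} has a solution and \eqref{e:Q} describes it.

\section{Asymptotic Properties}\label{s:asy}

\subsection{Assumptions}

Limits are taken as $S\to\infty$ with $r$ and $R$ fixed. We treat $d$, $\Lambda$ and $F$ as nonrandom.

\begin{assumption}\label{a:design}
\begin{enumerate}[label=(\roman*)]
\item $T_0/S\to\kappa_0$ and $T_1/S\to\kappa_1$, with $\kappa_0,\kappa_1\in(0,\infty)$.
\item $S^{-1}(d,\Lambda)'(d,\Lambda)$ converges to a positive definite matrix.
\item The $f_t$ are uniformly bounded, and the eigenvalues of $T^{-1}F'\Pi F$ and $T^{-1}F'(I-\Pi)F$ are bounded away from zero.
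\end{enumerate}
\end{assumption}

The factors are thus strong in both periods, and treatment may be correlated with the loadings. Put
\[
\kappa:=\kappa_0+\kappa_1,\qquad \pi:=\lim S^{-1}\|M_\Lambda d\|^2>0,\qquad e:=M_\Lambda d/\|M_\Lambda d\| .
\]

\begin{assumption}\label{a:err}
\begin{enumerate}[label=(\roman*)]
\item $\eta_{st}=\sigma(\varepsilon_{st}+\tau S^{-1/2}d_s\xi_t)$ with $\sigma>0$ and $\tau\ge0$. The $\varepsilon_{st}$ and $\xi_t$ are i.i.d.\ from a fixed law with mean zero, variance one and a finite moment of some order above four.
\item The matrix of first-step errors $(\widehat\alpha_{st}-\alpha_{st})$ has spectral norm $o_P(\sqrt S)$.
\end{enumerate}
\end{assumption}

The errors are i.i.d.\ when $\tau=0$. Otherwise two treated groups have correlation of order $1/S$. In both cases $\|\eta\|=O_P(\sqrt S)$. Define
\[
\omega:=\pi\tau^2,\qquad \Sigma:=\sigma^2(1+\omega)/\pi .
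\]
We will see that $\Sigma$ is the asymptotic variance when $R=r$. So $1+\omega$ is the design effect, the ratio of that variance to its value under independence.

\begin{assumption}\label{a:normal}
\begin{enumerate}[label=(\roman*)]
\item The $\varepsilon_{st}$ and $\xi_t$ are normal.
\item The matrix of first-step errors is independent of $\eta$ and has Frobenius norm $o_P(1)$.
\end{enumerate}
\end{assumption}

Normality is also assumed in the distributional result of Moon and Weidner (2015). Under their conditions on cell sizes, XGOW show that $\max_{s,t}|\widehat\alpha_{st}-\alpha_{st}|=O_P((ST)^{-3/4})$, which implies both of our norm conditions. By equivariance of quantile regression, the independence in (ii) holds if the within-cell variables $(z_{ist},\,y_{ist}-z_{ist}'\alpha_{st}(u))$ are jointly independent of $\eta$.

\subsection{Asymptotic Results}

We first record why $R>r$ is relevant. Let $\varrho_1\ge\varrho_2\ge\cdots$ be the squared singular values of a residual matrix, divided by $ST$. The rule of XGOW minimizes $\varrho_{l+1}/\varrho_l$ over $1\le l\le r_{\max}$, with the ratio replaced by one if $\varrho_l/\varrho_1<1/\ln(S\vee\varrho_1)$. It is first applied to the residuals of least squares without factors.

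\begin{proposition}\label{p:rank}
Suppose that Assumptions~\ref{a:design} and \ref{a:err} hold, that $r_{\max}>r$ is fixed, and that $\liminf\|S^{-1}\Lambda'd\|>0$. Then the first application of the rule selects $r+1$ factors with probability approaching one.
\end{proposition}

XGOW exclude this case by assuming that $\E|\sum_sd_sf_t'\lambda_s|^2=O(S)$. To state the main result, define the inflation factor
\[
\mathcal I:=\begin{cases}1,&\omega\le\kappa^{-1/2},\\[2pt] \dfrac{\kappa_0\omega^2}{1-\kappa_1\omega^2},&\kappa^{-1/2}<\omega<\kappa_1^{-1/2},\\[8pt] \infty,&\omega\ge\kappa_1^{-1/2}.\end{cases}
\]

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:design}--\ref{a:normal} hold, and let $t>T_0$. Then
\[
\sqrt S(\widehat\delta^r_t-\delta_t)=\pi^{-1/2}e'\eta_{\cdot t}+o_P(1)\dto\mathcal N(0,\Sigma),
\]
and the following statements hold for every $R>r$.
\begin{enumerate}[label=(\roman*)]
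\item If $\omega\le\kappa^{-1/2}$, then $\sqrt S(\widehat\delta^R_t-\widehat\delta^r_t)\pto0$.
\item If $\kappa^{-1/2}<\omega<\kappa_1^{-1/2}$, then $\sqrt S(\widehat\delta^R_t-\delta_t)\dto\mathcal N(0,\mathcal I\,\Sigma)$.
\item If $\omega>\kappa_1^{-1/2}$, then, with $\mathsf C$ a standard Cauchy variable,
\[
\widehat\delta^R_t-\delta_t\dto\sigma\big(\omega-\kappa_1^{-1/2}\big)\sqrt{\frac{\kappa_0}{\pi(1+\omega)}}\;\mathsf C .
\]
\item If $\omega=\kappa_1^{-1/2}$, then $\widehat\delta^R_t-\delta_t\pto0$ and $\sqrt S\,|\widehat\delta^R_t-\delta_t|\pto\infty$.
\end{enumerate}
In particular, $\widehat\delta_t^R$ is consistent if and only if $\kappa_1\omega^2\le1$.
\end{theorem}

To see the mechanism, take $\sigma=1$. The signal does not distinguish between values of $\delta$, so the noise decides. A spare factor whose loading is unrelated to $d$ can fit the top singular direction of the whole noise matrix. This lowers the criterion by about $(\sqrt S+\sqrt T)^2$ and leaves the estimate unchanged. A spare factor whose loading is nearly $d$ fits the pre-policy noise of the treated average. Together with a very large $\widehat\delta$, it also fits the top singular direction of the post-policy noise. This lowers the criterion by about $(1+\omega)T_0+(\sqrt S+\sqrt{T_1})^2$. The first use is optimal in regime (i) and the second in regime (iii). In regime (ii), a mixture beats both.

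The next result removes normality and the independence of the first step.

\begin{theorem}\label{t:univ}
Suppose that Assumptions~\ref{a:design} and \ref{a:err} hold. Then, for every $R>r$,
\[
\frac1{T_1}\sum_{t>T_0}S\big(\widehat\delta^R_t-\widehat\delta^r_t\big)^2\pto(\mathcal I-1)\Sigma\in[0,\infty].
\]
\end{theorem}

The shock $\xi_t$ can be viewed as a weak factor. The Cauchy limit, however, does not need any dependence.

\begin{theorem}\label{t:het}
Let $r=0$ and $\pi<1$, and suppose that Assumptions~\ref{a:design} and \ref{a:normal}(ii) hold. Let the $\eta_{st}$ be independent centred normal variables. Before the policy, their variance is $\sigma_1^2$ in treated groups and $\sigma_0^2\in(0,\sigma_1^2)$ in control groups. After the policy, it is $\sigma^2$ in all groups. Put $\bar\sigma^2:=\pi\sigma_1^2+(1-\pi)\sigma_0^2$. Then, for every sufficiently large fixed $\sigma$ and every $t>T_0$,
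\[
\widehat\delta^1_t-\delta_t\dto\frac{\sigma\sigma_1}{\bar\sigma}\sqrt{\frac{\kappa_0}{\pi\kappa_1}}\left\{(1+\sqrt{\kappa_1})\Big(1-\frac{\bar\sigma^2}{\sigma_1^2}\Big)-\frac{\bar\sigma^2}{\sigma^2}\right\}\mathsf C .
\]
\end{theorem}

In this example $\widehat\delta^0_t$ is the treated average, which is $\sqrt S$-consistent. Fitting one factor makes the estimator inconsistent.

\section{Treatment Effects for Group-Level Policy}\label{s:te}

XGOW identify three parameters: the average quantile treatment effect on the treated, $z'\delta_{\cdot t}(u)$; the change in between-inequality, $(z_2-z_1)'\delta_{\cdot t}(u)$; and the change in within-inequality, $z'\{\delta_{\cdot t}(u_2)-\delta_{\cdot t}(u_1)\}$. Each is a finite linear combination of the $\delta_{jt}(u)$. Theorem~\ref{t:main} and Slutsky's theorem give the following result, with no restriction on dependence across $j$ or $u$.

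\begin{corollary}
Suppose that Assumptions~\ref{a:design}--\ref{a:normal} hold for each pair $(j,u)$ that has nonzero weight in one of these parameters, with design effect $1+\omega_j(u)$, and that each pair is fitted with too many factors.
\begin{enumerate}[label=(\roman*)]
\item If every $\omega_j(u)\le\kappa^{-1/2}$, the plug-in estimator differs by $o_P(S^{-1/2})$ from the one that uses the true numbers of factors.
\item If exactly one pair has $\omega_j(u)>\kappa_1^{-1/2}$, the error of the plug-in estimator converges to the Cauchy law of Theorem~\ref{t:main}(iii), multiplied by the weight of that pair.
\end{enumerate}
\end{corollary}

There is a simple safeguard. The matrix $M_dY$ contains neither the policy term nor the shock $\xi_t$. By Lemma~\ref{l:basic}, it has $r$ singular values of order $S$ and the others are $O_P(\sqrt S)$. For $r\ge1$, the rule of XGOW therefore selects $r$ with probability approaching one if it is applied once, to $M_dY$.

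\section{Conclusion}\label{s:con}

With date-specific policy effects, a superfluous factor destroys identification, and the noise determines what least squares does. We have found the exact thresholds at which the estimator loses precision and then consistency, together with its limit law in each of the three regimes. Our results concern the global minimizer, and do not say which stationary point an iterative algorithm reaches. We have not treated group-level covariates, limit laws at a single date without normality, or the exact rate at $\omega=\kappa_1^{-1/2}$.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

Section~\ref{s:proofs} proves the main results. It uses the lemmas of Section~\ref{s:tech}, which in turn use the random matrix facts of Section~\ref{s:pre}.

\section{Proofs of the Main Results}\label{s:proofs}

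We rescale so that $\sigma=1$. Neither $\mathcal Q$ nor $\widehat\delta^R-\delta$ depends on $\delta$, so we take $\delta=0$. Put $k:=R-r$, $\rho:=1+\omega$ and $F_1:=(I-\Pi)F$.

Write $M_dY=UDG'+W$, where $UDG'$ consists of the leading $r$ terms of the singular value decomposition. Let $H\subset\R^S$ be the orthogonal complement of $(d,U)$. Let $\mathcal B:=\{x\in\R^T:\Pi x=x,\ G'x=0\}$, and let $\mathcal C$ be the orthogonal complement of $\mathcal B$ and $G$. With probability approaching one, these spaces have dimensions $S-r-1$, $T_0-r$ and $T_1$. Define
\begin{gather*}
B:=WP_{\mathcal B},\qquad C:=WP_{\mathcal C},\qquad \beta(v):=D^{-1}(G'\Pi G)^{-1}G'\Pi Y'v,\\
\widehat e:=\frac{d-U\beta(d)}{\|d-U\beta(d)\|},\qquad a:=\Pi Y'\widehat e,\qquad y:=(I-\Pi)Y'\widehat e .
\end{gather*}
Since $Y'U=GD$, we have $G'\Pi Y'\{v-U\beta(v)\}=0$ for all $v$. In particular $a\in\mathcal B$. Let $\mathcal F$ be the $\sigma$-field generated by $d'Y$ and $UDG'$. The three spaces and the vectors $a$ and $y$ are $\mathcal F$-measurable.

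Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K:=WW'=BB'+CC'$ on $H$. For $k\ge1$, $h\in[0,1]$ and a unit vector $w\in H$, put
\begin{gather*}
\Phi(h,w):=\big\|\sqrt{1-h}\,a+\sqrt h\,B'w\big\|^2+\|C'w\|^2,\\
\mathcal D(\mathcal U):=\sum_{j<k}\mu_j-\tr(P_{\mathcal U}K),\qquad \chi(w):=\min_{\mathcal U\perp w}\mathcal D(\mathcal U),\\
\ell(w):=1+\|G'\Pi C'w\|,\qquad \mathcal E(h,w):=\sqrt h\,\ell(w)+\ell(w)^2/S .
\end{gather*}
Here $\mathcal U$ ranges over $(k-1)$-dimensional subspaces of $H$. Lemma~\ref{l:red} attaches to the estimator a pair $(h,w)$ such that, uniformly over all pairs $(\tilde h,\tilde w)$,
\begin{equation}\label{e:opt}
\Phi(h,w)-\chi(w)\ge\Phi(\tilde h,\tilde w)-\chi(\tilde w)-O_P(1)\{\mathcal E(h,w)+\mathcal E(\tilde h,\tilde w)\},
\end{equation}
and
\begin{equation}\label{e:rep}
\begin{split}
n'd&=\sqrt{\pi Sh}\,\{1+o_P(1)\},\\
(I-\Pi)Y'n&=\sqrt h\,y-\sqrt{1-h}\,\{C'w+O_P(\ell(w))\}+O_P(S^{1/4}).
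\end{split}
\end{equation}
Vector remainders are measured in Euclidean norm. For $k=0$, \eqref{e:rep} holds with $h=1$.

Call a random pair \emph{nearly optimal} if $\Phi(h,w)\ge\max\Phi-o_P(S)$. Interlacing gives $0\le\chi\le\mu_1-\mu_k$. This is $o_P(S)$ by Lemma~\ref{l:basic}, and $\mathcal E=O_P(\sqrt S)$ uniformly. Hence the estimator's pair is nearly optimal.

\bigskip\noindent\textbf{Proof of Proposition~\ref{p:rank}.}
Put $\bar\lambda:=\Lambda'd/\|d\|^2$, whose norm is bounded and bounded away from zero. The initial residual matrix is
\[
Y-P_dY(I-\Pi)=(\Lambda,d)(F,-F_1\bar\lambda)'+O_P(\sqrt S).
\]
By Assumption~\ref{a:design}(iii), $\|Fx-x_0F_1\bar\lambda\|^2\gtrsim S(\|x\|^2+\|x-x_0\bar\lambda\|^2)\gtrsim S(\|x\|^2+x_0^2)$. Hence $\varrho_1,\dots,\varrho_{r+1}$ are of exact order one and the others are $O_P(1/S)$. The criterion tends to zero at $l=r+1$ and is bounded away from zero at every other $l$. \hfill$\square$

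\bigskip\noindent\textbf{Proof of Theorem~\ref{t:main}.}
Conditionally on the first-step errors, $Y$ is normal with covariance at least the identity, and its mean is shifted by $o_P(1)$ in Frobenius norm. Removing those errors changes the law of $Y$ by $o(1)$ in total variation. Also $e'Y_{\cdot t}=e'\eta_{\cdot t}+o_P(1)$. So we may assume that $Y=\Lambda F'+\eta$.

We first explain how norms determine single coordinates. Let $O$ be an orthogonal matrix that fixes the pre-policy coordinates and the columns of $F_1$. Replacing $Y$ by $YO$ changes neither its law nor $\mathcal Q$. Let $X=(I-\Pi)Y'p$, where $p$ is a function of $\mathcal Q$. Then the direction of $M_{F_1}X$ is uniform on the unit sphere of a $(T_1-r)$-dimensional space, and is independent of $(P_{F_1}X,\|X\|,n'd)$. The diagonal entries of $P_{F_1}$ are $O(1/T)$. Therefore
\begin{equation}\label{e:rot}
\sqrt{T_1}\,X_t=\|M_{F_1}X\|\,N_S+O(\|P_{F_1}X\|),
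\end{equation}
where $N_S\dto\mathcal N(0,1)$ and $N_S$ is independent of $(P_{F_1}X,\|X\|,n'd)$.

\textbf{The case $R=r$ and part (i).} Here $h\pto1$, by Lemma~\ref{l:first} if $k\ge1$. By \eqref{e:rep} and Lemma~\ref{l:basic}, the choice $p=n/n'd-e/e'd$ gives $\|X\|=o_P(1)$. By \eqref{e:rot}, $\sqrt S\,\widehat\delta^R_t=\pi^{-1/2}e'\eta_{\cdot t}+o_P(1)$. The variance of $e'\eta_{\cdot t}$ tends to $\rho$, which proves both claims.

\textbf{Part (ii).} Take $X=\widehat\delta^R$. Lemma~\ref{l:first} gives $h\pto h_*\in(0,1)$, $\|C'w\|^2/S\pto\kappa_1\rho^2$ and $y'C'w=o_P(S)$. It also shows that $\ell(w)$ and $\|P_{F_1}C'w\|$ are $o_P(\sqrt S)$. Together with Lemma~\ref{l:basic} and \eqref{e:rep}, this yields $\|P_{F_1}X\|\pto0$ and
\[
\|X\|^2\pto\frac{\kappa_1}{\pi}\Big(\rho+\rho^2\,\frac{1-h_*}{h_*}\Big)=\kappa_1\mathcal I\,\Sigma .
\]
Now apply \eqref{e:rot}.

\textbf{Parts (iii) and (iv).} Here $h\pto0$, and we need its exact order. By Lemma~\ref{l:gauss}, we may treat $B$ and $C$ as independent standard normal matrices that are independent of $\mathcal F$. Let $(\nu_i,w_i)$ be the eigenpairs of $CC'$ on $H$, in decreasing order. The vector $b:=Ba/\|a\|$ is standard normal and independent of $C$. Put
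\begin{equation}\label{e:zeta}
b_i:=w_i'b,\qquad \zeta:=\sum_{i\ge2}\frac{b_iw_i}{\nu_1-\nu_i},\qquad |v|_C^2:=v'(\nu_1I-CC')v,\qquad g_1:=\frac1{1+\sqrt{\kappa_1}} .
\end{equation}
By Lemma~\ref{l:edge}, $\nu_1-\nu_2\pto\infty$ and $\sum_{i\ge2}(\nu_1-\nu_i)^{-1}\pto g_1$. Hence $\sum_{i\ge2}(\nu_1-\nu_i)^{-2}\pto0$. Computing means and variances given $C$ yields
\begin{equation}\label{e:zlim}
\|\zeta\|\pto0,\qquad |\zeta|_C^2=b'\zeta\pto g_1 .
\end{equation}
Let $x:=\sqrt{h(1-h)}\,\|a\|$. Since $(\nu_1I-CC')\zeta=b-b_1w_1$, completing the square gives
\begin{equation}\label{e:square}
\Phi(h,w)=\|a\|^2+\nu_1+2xb_1w_1'w+x^2b'\zeta-h\big(\|a\|^2-\|B'w\|^2\big)-|w-x\zeta|_C^2 .
\end{equation}
For a nearly optimal pair, Lemma~\ref{l:first} gives $\|B'w\|^2/\|a\|^2\pto1/\rho$ and $\mathcal E(h,w)=o_P(1+x)$. Define
\begin{gather*}
\Delta:=1-\frac1\rho-g_1=\frac{\omega\sqrt{\kappa_1}-1}{\rho(1+\sqrt{\kappa_1})}\ge0,\\
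\Psi(x,w):=2xb_1w_1'w-\Delta x^2-|w-x\zeta|_C^2-\chi(w).
\end{gather*}
If $\tilde x=O_P(1)$ and $|\tilde w|_C=O_P(1)$, the corresponding pair with $\tilde h=O_P(1/S)$ is nearly optimal. So \eqref{e:opt} becomes
\begin{equation}\label{e:psi}
\Psi(x,w)\ge\Psi(\tilde x,\tilde w)-o_P(1+x^2).
\end{equation}
Negative $\tilde x$ is allowed, because $\Psi(-\tilde x,-\tilde w)=\Psi(\tilde x,\tilde w)$.

First take $(\tilde x,\tilde w)=(0,w_1)$. Lemma~\ref{l:chi} gives $\chi(w_1)=O_P(1)$, so
\begin{equation}\label{e:tight}
\Delta x^2+|w-x\zeta|_C^2+\chi(w)\le2x|b_1|+O_P(1)+o_P(x^2).
\end{equation}
Fix $M$ and work on the event $\{x\le M\}$. There $|w|_C$ and $\chi(w)$ are $O_P(1)$. Since $\nu_1-\nu_2\pto\infty$, it follows that $|w_1'w|=1-o_P(1)$. For $\tilde x=O_P(1)$, let $\tilde w$ be $w+(\tilde x-x)\zeta$ scaled to unit length. By \eqref{e:zlim}, the scaling factor is $1+o_P(1)$, and
\[
w_1'\tilde w=w_1'w+o_P(1),\qquad |\tilde w-\tilde x\zeta|_C=|w-x\zeta|_C+o_P(1).
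\]
Lemma~\ref{l:chi} gives $\chi(\tilde w)\le\chi(w)+o_P(1)$. Hence, on $\{x\le M\}$, \eqref{e:psi} reduces to
\begin{equation}\label{e:parab}
2xb_1w_1'w-\Delta x^2\ge2\tilde xb_1w_1'w-\Delta\tilde x^2-o_P(1).
\end{equation}
If $\Delta>0$, then $x=O_P(1)$ by \eqref{e:tight}, and the choice $\tilde x=b_1w_1'w/\Delta$ gives $x=|b_1|/\Delta+o_P(1)$. If $\Delta=0$, the choices $\tilde x=x\pm1$ give $|b_1|=o_P(1)$ on $\{x\le M\}$. Since $b_1$ is standard normal, this forces $x\pto\infty$.

Finally, let $X=(I-\Pi)Y'n$. By \eqref{e:rep} and Lemma~\ref{l:first}, $\|X\|/\sqrt S\pto1+\sqrt{\kappa_1}$ and $\|P_{F_1}X\|=o_P(\sqrt S)$. By \eqref{e:rot},
\[
\widehat\delta^R_t=\{N_S+o_P(1)\}\frac{\|X\|}{\sqrt{T_1}\,n'd},\qquad
\frac{\|X\|}{\sqrt{T_1}\,n'd}=\frac{1+o_P(1)}{x}\,(1+\sqrt{\kappa_1})\sqrt{\frac{\rho\kappa_0}{\pi\kappa_1}},
\]
and this last ratio is independent of $N_S$. If $\Delta>0$, the limit is the stated multiple of a ratio of independent standard normal variables. If $\Delta=0$, part (iv) follows from $x\pto\infty$ and $x=o_P(\sqrt S)$. \hfill$\square$

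\bigskip\noindent\textbf{Proof of Theorem~\ref{t:univ}.}
We transfer the required parts of Lemma~\ref{l:first} from the normal case. By Lemma~\ref{l:basic}, we may replace $(a,B,C)$ by $(a_0,B_0,C_0)$, which are linear in $\eta$, at a cost of $o_P(S)$ in $\Phi$. For $h<1$, $p\in(0,1)$ and a nonrandom $T\times T$ matrix $L$ whose singular values are bounded and bounded away from zero, define
\begin{gather*}
m(h,L):=\max_{\|w\|=1}\big\{\|\sqrt{1-h}\,a_0+\sqrt hB_0'w\|^2+\|L'C_0'w\|^2\big\},\\
Z_p:=\begin{pmatrix}p^{-1/2}\sqrt{1-h}\,a_0'&0\\(1-p)^{-1/2}\sqrt h\,B_0&(1-p)^{-1/2}C_0L\end{pmatrix},
\end{gather*}
where $w\in H_0$. We claim that $m(h,L)=\inf_p\|Z_p\|^2$. Applying $Z_p'$ to the unit vector $(\sqrt p,\sqrt{1-p}\,w')'$ shows that $m(h,L)\le\|Z_p\|^2$. For the converse, put $A:=hB_0B_0'+C_0LL'C_0'$ and $v:=\sqrt{h(1-h)}B_0a_0$. For $z>\|A\|$, put $z_0:=(1-h)\|a_0\|^2+v'(zI-A)^{-1}v$. A Schur complement shows that $\|Z_p\|^2\le z+z_0$ at $p=z_0/(z+z_0)$, and $\inf_z(z+z_0)=m(h,L)$ by Lemma~\ref{l:trs}.

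Both block rows of $Z_{1/2}$ have norm of exact order $\sqrt S$. So $p$ may be restricted to a compact subinterval of $(0,1)$, on which $\|Z_p\|^2/S$ has a Lipschitz constant that is $O_P(1)$. Truncate the innovations at $S^{1/2-\epsilon}$ and restandardize them. For small $\epsilon>0$, the moment condition implies that this changes $\eta$ by $o_P(\sqrt S)$ in norm. Then $Z_p$ is a sum of independent centred matrices, and Lemma~\ref{l:bvh} applies with $v_0=O(\sqrt S)$, $v_*=O(1)$, $\bar R=O(S^{1/2-\epsilon})$ and $x=2\ln S$. Hence $m(h,L)$ differs by $o_P(S)$ from its counterpart under normal innovations.

Taking $L=\sqrt\theta\,I$ shows that \eqref{e:Gamma} still holds, with $h=1$ covered by continuity. Lemma~\ref{l:first}(i) uses only that limit, so it holds too.

Now suppose that $h_*<1$, and take $L_\epsilon:=(I+\epsilon P_{\Pi F})^{1/2}$ with $\epsilon\to0$. Under normality, a maximizer in $m(h_*,L_\epsilon)$ is nearly optimal. Lemma~\ref{l:first}(ii) then gives $m(h_*,L_\epsilon)-m(h_*,I)=o_P(\epsilon S)$. If $\epsilon\to0$ slowly enough, the same bound holds without normality, and the estimator's pair satisfies
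\[
\epsilon\|P_{\Pi F}C_0'w\|^2\le m(h_*,L_\epsilon)-m(h_*,I)+o_P(\epsilon S)=o_P(\epsilon S).
\]
So $\ell(w)=o_P(\sqrt S)$. For every value of $h_*$, \eqref{e:rep} now gives
\[
\widehat\delta^R-\widehat\delta^r=\frac{-\sqrt{1-h}\,C'w+o_P(\sqrt S)}{\sqrt{\pi Sh}},
\]
and the theorem follows from Lemma~\ref{l:first}(i). \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{t:het}.}
Remove the first-step errors as before. After rescaling to $\sigma=1$, the ratio $\sigma_0/\sigma_1$ is fixed and $\sigma_1$ is small. With $r=0$ and $k=1$, the estimator has $n=\sqrt h\,e-\sqrt{1-h}\,w$, where $(h,w)$ maximizes $\Phi$ exactly. The objects $a$, $B$ and $C$ are independent, $C$ is standard normal, and $\|a\|^2/S\pto\sigma_1^2\kappa_0$.

Use the notation \eqref{e:zeta}. The basis $(w_i)$ may be taken to be uniformly distributed and independent of $(a,B,(\nu_i))$. Since $\|b\|^2/S\pto\bar\sigma^2$, the vector $(b_i)$ is $\bar\sigma\{1+o_P(1)\}$ times a standard normal vector independent of $(\nu_i)$. So \eqref{e:zlim} holds with $\bar\sigma^2g_1$ in place of $g_1$.

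Let $\mathcal S_\epsilon$ be the span of $w_i$, $i\le\epsilon S$. It is distributed as the column space of an independent normal matrix. We have $\|B\|_F/S\pto\bar\sigma\sqrt{\kappa_0}$ and, with probability approaching one, $\|B\|\lesssim\sigma_1\sqrt S$. Gaussian concentration and a net argument therefore give, uniformly over unit $v\in\mathcal S_\epsilon$,
\begin{equation}\label{e:sub}
\|B'v\|/\sqrt S=\bar\sigma\sqrt{\kappa_0}+O(\sigma_1\sqrt\epsilon)+o_P(1).
\end{equation}
Next, $\|a\|^2+\nu_1=\Phi(0,w_1)\le\Phi(h,w)\le\|a\|^2+\|B\|^2+\|C'w\|^2$, so $|w|_C^2\le\|B\|^2$. By Lemma~\ref{l:mp}, the distance from $w$ to $\mathcal S_\epsilon$ is at most $\sigma_1$ times a constant depending on $\epsilon$. Recall that $\bar\sigma<\sigma_1$. Choosing first $\epsilon$ and then $\sigma_1$ small, we find $c_0>0$ such that
\[
\|B'w\|^2/\|a\|^2+b'\zeta\le1-c_0
\]
with probability approaching one. Then \eqref{e:square} gives $c_0h\|a\|^2+|w-x\zeta|_C^2\le2x|b_1|$. Hence $h=O_P(1/S)$ and $|w|_C=O_P(1)$.

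Letting $\epsilon\to0$ in \eqref{e:sub} shows that $\|B'v\|^2/\|a\|^2\pto\bar\sigma^2/\sigma_1^2$ for any unit $v$ with $|v|_C=O_P(1)$. So \eqref{e:parab} holds with $\Delta=1-\bar\sigma^2/\sigma_1^2-\bar\sigma^2g_1>0$, and $x=|b_1|/\Delta+o_P(1)$. The last step of the proof of Theorem~\ref{t:main} applies with $\sigma_1^2$ in place of $\rho$ and with $b_1\dto\mathcal N(0,\bar\sigma^2)$. Undoing the rescaling gives the stated limit. \hfill$\square$

\section{Technical Details for the Main Proofs}\label{s:tech}

Define $H_0$, $\mathcal B_0$ and $\mathcal C_0$ like $H$, $\mathcal B$ and $\mathcal C$, with $(\Lambda,F)$ in place of $(U,G)$. Put $a_0:=P_{\mathcal B_0}\eta'e$, $B_0:=P_{H_0}\eta P_{\mathcal B_0}$ and $C_0:=P_{H_0}\eta P_{\mathcal C_0}$.

\begin{lemma}\label{l:basic}
Under Assumptions~\ref{a:design} and \ref{a:err}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
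\item The diagonal entries of $D$ are of exact order $S$, $\|W\|=O_P(\sqrt S)$, and $(G'\Pi G)^{-1}=O_P(1)$.
\item $\|\widehat e-e\|=O_P(S^{-1/2})$ and $\|Y'\widehat e-\eta'e\|=o_P(\sqrt S)$. Hence $\|a\|^2/S\pto\rho\kappa_0$, $\|y\|^2/S\pto\rho\kappa_1$ and $\|P_{F_1}y\|=o_P(\sqrt S)$.
\item $\|a-a_0\|+\|B-B_0\|+\|C-C_0\|=o_P(\sqrt S)$, and $\mu_j/S\pto(1+\sqrt\kappa)^2$ for each fixed $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $E:=Y-\Lambda F'$ has norm $O_P(\sqrt S)$, and the $r$ nonzero singular values of $M_d\Lambda F'$ are of order $S$. The inequalities of Weyl and Wedin give (i) and
\begin{equation}\label{e:wedin}
\|P_U-P_{M_d\Lambda}\|+\|P_G-P_F\|=O_P(S^{-1/2}),\qquad \|P_H\Lambda F'M_G\|=O_P(1).
\end{equation}
For (ii), the identity $G'\Pi Y'\widehat e=0$ reads $G'\Pi F\Lambda'\widehat e=-G'\Pi E'\widehat e$. The singular values of $G'\Pi F$ are of order $\sqrt S$, so $\Lambda'\widehat e=O_P(1)$. By \eqref{e:wedin}, $\widehat e$ is within $O_P(S^{-1/2})$ of the span of $(d,\Lambda)$. Since $\widehat e\,'d>0$, it is within $O_P(S^{-1/2})$ of $e$. Now $S^{-1/2}F'\Pi\eta'e=O_P(1)$ implies $G'\Pi E'\widehat e=o_P(\sqrt S)$. The same identity then gives $\Lambda'\widehat e=o_P(1)$, so $Y'\widehat e=\eta'e+o_P(\sqrt S)$. The entries of $\eta'e$ are i.i.d., with variance tending to $\rho$ and bounded fourth moment. This proves (ii).

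The first claim of (iii) follows from (ii), \eqref{e:wedin} and $W=P_HYM_G$. The matrix $B_0+C_0$ is a compression of $(\varepsilon_{st})$ to subspaces of bounded codimension. The second claim follows by interlacing from the Marchenko--Pastur law and the convergence of the largest eigenvalue to its upper edge (Yin, Bai and Krishnaiah, 1988).
\end{proof}

\begin{lemma}\label{l:red}
Under Assumptions~\ref{a:design} and \ref{a:err}, each minimizer $(V,n)$ of $\mathcal Q$ has an associated pair $(h,w)$ that satisfies \eqref{e:opt} and \eqref{e:rep}. For $k=0$, \eqref{e:rep} holds with $h=1$.
\end{lemma}

\begin{proof}
Work on an event where the bounds of Lemma~\ref{l:basic} hold with fixed constants. For a $k$-dimensional space $\mathcal K\subset H$, a scalar $c$ and $v\in H$, put
\[
q(\mathcal K,c,v):=\|W\|_F^2-\tr(P_{\mathcal K}K)+\|ca+B'v\|^2 .
\]
Call the triple feasible if $v\in\mathcal K$, $c\ge0$ and $c^2+\|v\|^2=1$. In that case write $c=\sqrt h$ and $v=-\sqrt{1-h}\,w$, with $w$ a unit vector of $\mathcal K$. We have
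\[
\|\sqrt h\,a-\sqrt{1-h}\,B'w\|^2+\|\sqrt{1-h}\,a+\sqrt h\,B'w\|^2=\|a\|^2+\|B'w\|^2 .
\]
So the minimum of $q$ over $\mathcal K\ni w$ is a constant minus $\Phi(h,w)-\chi(w)$. For $k=0$, the only feasible triple has $h=1$, and we read $\ell(w)$ as $1$. For $v\in H$, the definition of $\beta$ gives
\begin{equation}\label{e:lift}
\Pi Y'\{v-U\beta(v)\}=B'v,\qquad (I-\Pi)Y'\{v-U\beta(v)\}=C'v-GD\beta(v),
\end{equation}
and $\|D\beta(v)\|\lesssim\|G'\Pi C'v\|$.

\emph{Upper bound.} Given a feasible triple, let $V$ be the span of $d$, $U$ and $\mathcal K$. Let $n$ be proportional to $c\widehat e+v-U\beta(v)$. This vector has squared norm $1+O(\mathcal E(h,w)/S)$. Hence
\begin{equation}\label{e:up}
\min\mathcal Q\le q(\mathcal K,c,v)+O(\mathcal E(h,w)).
\end{equation}

\emph{Lower bound.} Let $(V,n)$ be a minimizer. Choose a $k$-dimensional $\mathcal K\subset V\cap H$, and write $V=\R d\oplus\mathcal K\oplus V_2$ as an orthogonal sum. Then $\dim V_2=r$. With $\phi:=\|P_HP_{V_2}\|_F$,
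\[
\|P_{V_2}Y\|_F^2\le\tr D^2-(D_{rr}^2-\|W\|^2)\phi^2 .
\]
Write $n=c_1\widehat e+v_1-U\beta(v_1)+U\gamma$, where $v_1=P_Hn$ and $c_1\ge0$. Then $\Pi Y'n=c_1a+B'v_1+\Pi GD\gamma$, and the last term is orthogonal to $\mathcal B$. Put $\epsilon:=\phi+\|\gamma\|$. For some $c_0>0$,
\begin{equation}\label{e:low}
\min\mathcal Q\ge q(\mathcal K,c_1,v_1)+2c_0S^2\epsilon^2 .
\end{equation}
Comparison with \eqref{e:up} gives $\epsilon=O(S^{-1/2})$. Hence $\epsilon_1:=\epsilon+\|\beta(v_1)\|$ and $\epsilon_2:=(c_1+\epsilon_1)\epsilon_1$ are also $O(S^{-1/2})$.

From $\|n\|=1$ we get $c_1^2+\|v_1\|^2=1+O(\epsilon_2)$. For $\phi\le1/2$,
\[
\|P_{V_2}n\|\le2\|U'P_{V_2}n\|=2\|U'n\|\le2(c_1+\epsilon_1),
\]
so $\|v_1-P_{\mathcal K}n\|=\|P_HP_{V_2}n\|\le2\epsilon_2$. Let $(c,v)$ be $(c_1,P_{\mathcal K}n)$ scaled to unit length. This gives a feasible triple, and hence a pair $(h,w)$, with $c=c_1\{1+O(\epsilon_2)\}$ and $\|v-v_1\|=O(\epsilon_2)$. In particular $\|\beta(v_1)\|\lesssim\ell(w)/S$. Replacing $(c_1,v_1)$ by $(c,v)$ changes $q$ by $O(S\epsilon_2)$, and
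\[
S\epsilon_2\lesssim Sc\epsilon+S\epsilon^2+\mathcal E(h,w).
\]
By Young's inequality and $c^2\le\mathcal E(h,w)$, the change is at most $c_0S^2\epsilon^2+O(\mathcal E(h,w))$. So \eqref{e:low} gives
\[
\min\mathcal Q\ge q(\mathcal K,c,v)+c_0S^2\epsilon^2-O(\mathcal E(h,w)).
\]
Combining this with \eqref{e:up} at an arbitrary feasible triple proves \eqref{e:opt}. Combining it with \eqref{e:up} at the same triple gives $S^2\epsilon^2=O(\sqrt S)$, so $\|D\gamma\|=O(S^{1/4})$. Now \eqref{e:rep} follows from \eqref{e:lift} and $n'd=c_1\widehat e\,'d$.
\end{proof}

The remaining lemmas assume that $Y=\Lambda F'+\eta$ and that Assumptions~\ref{a:design}, \ref{a:err}(i) and \ref{a:normal}(i) hold.

\begin{lemma}\label{l:gauss}
Express $W$ in a uniformly random orthonormal basis of $H$ and in $\mathcal F$-measurable orthonormal bases of $\mathcal B$ and $\mathcal C$. Its conditional law given $\mathcal F$ is within $o_P(1)$, in total variation, of that of a standard normal matrix.
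\end{lemma}

\begin{proof}
On $d^\perp$, the matrix $M_dY$ is normal with identity covariance and is independent of $d'Y$. For $m\times p$ matrices, the Jacobian of the singular value decomposition is proportional to $\prod_i\varsigma_i^{|m-p|}\prod_{i<l}(\varsigma_i^2-\varsigma_l^2)$, where the $\varsigma_i$ are the singular values. The exponent $|m-p|$ is unchanged when both dimensions fall by $r$. So, in $\mathcal F$-measurable bases, the conditional density of $W$ is proportional to $\exp(-\|W-\bar W\|_F^2/2)J(W)$, where
\[
\bar W:=P_H\Lambda F'M_G,\qquad J(W):=1\{\|W\|<D_{rr}\}\prod_{i\le r}\det(I-W'W/D_{ii}^2)\in[0,1].
\]
By \eqref{e:wedin}, $\|\bar W\|_F=O_P(1)$. Under the normal law with mean $\bar W$,
\[
\ln J(W)=-(S-r-1)(T-r)\sum_{i\le r}D_{ii}^{-2}+O_P(1/S).
\]
The leading term is bounded and $\mathcal F$-measurable. By bounded convergence, dropping $J$ costs $o_P(1)$ in total variation.

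Randomizing the basis of $H$ replaces $\bar W$ by $O\bar W$, with $O$ a Haar orthogonal matrix. The $\chi^2$-divergence of this mixture from the standard normal law is $\E_O\exp\{\tr(\bar W'O\bar W)\}-1$. The exponent is bounded by $\|\bar W\|_F^2$ and tends to zero in probability. So the divergence is $o_P(1)$.
\end{proof}

The quantities in \eqref{e:opt} and \eqref{e:rep} do not depend on the basis of $H$. By coupling, we take $(B,C)$ to be exactly standard normal and independent of $\mathcal F$ from now on.

\begin{lemma}\label{l:first}
Define $h_*\in[0,1]$ by $1+\rho(1-h_*)/h_*=\mathcal I$. Every nearly optimal pair satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $h\pto h_*$. Moreover, $\|C'w\|^2/S$ converges in probability to $\kappa_1\rho^2$ if $0<h_*<1$, and to $(1+\sqrt{\kappa_1})^2$ if $h_*=0$.
\item $p'C'w=o_P(\sqrt S)$ for every $\mathcal F$-measurable unit vector $p\in\R^T$.
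\item If $h_*=0$, then $\|B'w\|^2/S\pto\kappa_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Fix $h\in[0,1]$ and $\theta>0$, and put $A:=hBB'+\theta CC'$. By Lemma~\ref{l:trs}, the maximum over $w$ of $\Phi(h,w)+(\theta-1)\|C'w\|^2$ equals
\[
\inf_{z>\|A\|}\big[z+(1-h)\|a\|^2\{1+h\,b'(zI-A)^{-1}b\}\big].
\]
In a suitable basis of $\mathcal B$, the vector $b=Ba/\|a\|$ is a column of $B$. At $z=Sz(g)$ with $g<\bar g$, Lemma~\ref{l:mp} shows that the bracket divided by $S$ converges to
\[
\psi(h,\theta,g):=\frac1g+\frac{\kappa_1\theta}{1-\theta g}+\kappa_0\,\frac{1+\omega(1-h)}{1-hg}.
\]
The bracket is $z$ plus a nonnegative nonincreasing function of $z$. Its infimum is therefore within $\epsilon S$ of its minimum over a finite grid of mesh $\epsilon S$, so the limit and the infimum commute. Also, $\psi$ is increasing in $g$ for $g\ge\bar g$. Thus
\begin{equation}\label{e:Gamma}
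\frac1S\max_w\{\Phi(h,w)+(\theta-1)\|C'w\|^2\}\pto\Gamma(h,\theta):=\min_{0<g<1/(h\vee\theta)}\psi(h,\theta,g).
\end{equation}
The convergence is uniform in $h$, because $\Phi/S$ is Lipschitz in $(\sqrt h,\sqrt{1-h})$ with an $O_P(1)$ constant.

Set $\theta=1$ and $g_\omega:=\omega/\rho$. The function $\psi$ is strictly convex in $g$, with an interior minimizer $g(h)$. Direct differentiation gives
\[
\partial_h\psi=\frac{\kappa_0\rho\,(g-g_\omega)}{(1-hg)^2},\qquad
-\partial_g\psi\big|_{g=g_\omega}=\rho^2\Big\{\frac1{\omega^2}-\kappa_1-\frac{\kappa_0h}{1+\omega(1-h)}\Big\}.
\]
By the envelope theorem, $\partial_h\Gamma(h,1)$ has the sign of $g(h)-g_\omega$. This is the sign of the expression in braces, read as positive if $\omega=0$. That expression decreases strictly from $\omega^{-2}-\kappa_1$ at $h=0$ to $\omega^{-2}-\kappa$ at $h=1$. So $\Gamma(\cdot,1)$ has a unique maximizer. It is $1$ if $\kappa\omega^2\le1$, it is $0$ if $\kappa_1\omega^2\ge1$, and otherwise it is the zero of the braces. Since $\{1+\omega(1-h)\}/h=1+\rho(1-h)/h$, the maximizer is $h_*$ in every case. Hence $h\pto h_*$.

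Near optimality and \eqref{e:Gamma} give $(\theta-1)\|C'w\|^2/S\le\Gamma(h_*,\theta)-\Gamma(h_*,1)+o_P(1)$. Letting $\theta\to1$ from both sides yields $\|C'w\|^2/S\pto\kappa_1/\{1-g(h_*)\}^2$. Finally, $g(h_*)=g_\omega$ if $0<h_*<1$, and $g(0)=g_1$.

\textbf{(ii)} Let $w_*$ maximize $\Phi(h_*,\cdot)$, and put $A:=h_*BB'+CC'$. By Lemma~\ref{l:trs}, $(w-w_*)'(zI-A)(w-w_*)=o_P(S)$ for some $z\ge\|A\|$. The limiting spectral law of $A/S$ has no atom at its upper edge. So, for each $\epsilon>0$, $w$ is within $o_P(1)$ of the span $\mathcal S_\epsilon$ of $w_*$ and the top $\lfloor\epsilon S\rfloor$ eigenvectors of $A$. This space is determined by $(\mathcal F,B,CC')$. Given these, the law of $C$ is invariant under rotations of $\mathcal C$. Hence
\[
\E\big[\|P_{\mathcal S_\epsilon}Cp\|^2\,\big|\,\mathcal F,B,CC'\big]\le(\epsilon S+1)\|C\|^2/T_1 .
\]
Apply Markov's inequality and let $\epsilon\to0$.

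\textbf{(iii)} If $h_*=0$, then $\mathcal S_\epsilon$ is independent of $B$. The restriction of $B'$ to it is a standard normal matrix, whose singular values lie between $\sqrt S\{\sqrt{\kappa_0}\pm\sqrt\epsilon+o_P(1)\}$. Let $\epsilon\to0$.
\end{proof}

The last lemma shows that further superfluous factors do not change the Cauchy limit. It uses the notation \eqref{e:zeta}.

\begin{lemma}\label{l:chi}
We have $\chi(w_1)=O_P(1)$. If $\chi(w)=O_P(1)$, $x=O_P(1)$ and $\tilde w=(w+x\zeta)/\|w+x\zeta\|$, then $\chi(\tilde w)\le\chi(w)+o_P(1)$.
\end{lemma}

\begin{proof}
For $k=1$ we have $\chi=0$, so let $k\ge2$. Let $u_l$ be the eigenvectors of $K$. Then
\begin{equation}\label{e:D}
\mathcal D(\mathcal U)=\sum_{j<k}(\mu_j-\mu_{k-1})\|M_{\mathcal U}u_j\|^2+\sum_{l\ge k}(\mu_{k-1}-\mu_l)\|P_{\mathcal U}u_l\|^2 .
\end{equation}
So $\sqrt{\mathcal D}$ is $\sqrt{\mu_1}$-Lipschitz in $P_{\mathcal U}$ for the Frobenius norm. For a unit vector $v$, a rotation of $\mathcal U$ in one plane makes it orthogonal to $v$ and moves $P_{\mathcal U}$ by $\sqrt2\|P_{\mathcal U}v\|$. Hence, for every $\mathcal U$,
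\begin{equation}\label{e:lip}
\sqrt{\chi(v)}\le\sqrt{\mathcal D(\mathcal U)}+\sqrt{2\mu_1}\,\|P_{\mathcal U}v\| .
\end{equation}
We will show that, for $p=w_1$ and for $p=\zeta/\|\zeta\|$,
\begin{equation}\label{e:over}
S\|P_{\mathcal U}p\|^2\le O_P(1)\{1+\mathcal D(\mathcal U)\}\quad\text{uniformly in }\mathcal U .
\end{equation}
The first claim then follows from \eqref{e:lip} with $\mathcal D(\mathcal U)=0$. The second follows by taking the space $\mathcal U\perp w$ that attains $\chi(w)$, since $\|\zeta\|\pto0$.

\emph{A bound for $b$.} The vector $b$ is a column of $W$, so $\E[(u_l'b)^2\mid K]=\mu_l/(T-r)$. By \eqref{e:D}, the Cauchy--Schwarz inequality and Lemma~\ref{l:edge},
\begin{equation}\label{e:b}
\|P_{\mathcal U}b\|^2\le2\sum_{j<k}(u_j'b)^2+2\mathcal D(\mathcal U)\sum_{l\ge k}\frac{(u_l'b)^2}{\mu_{k-1}-\mu_l}\le O_P(1)\{1+\mathcal D(\mathcal U)\}.
\end{equation}

\emph{Decoupling $p$.} Let $B_1$ consist of the other columns of $B$, and put $A:=CC'+bb'$. Then $K=A+B_1B_1'$, and $B_1$ is independent of $(A,p)$. Put $q:=(A-\nu_1I)p$. For $p=w_1$ we have $q=b_1b$. For $p=\zeta/\|\zeta\|$ we have $q=\{(b'\zeta-1)b+b_1w_1\}/\|\zeta\|$. The Marchenko--Pastur density vanishes like a square root at its upper edge, so $S\|\zeta\|^2\pto\infty$. In both cases, by \eqref{e:b},
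\begin{equation}\label{e:q}
p'q=o_P(S),\qquad \|P_{\mathcal U}q\|^2\le O_P(S)\{1+\mathcal D(\mathcal U)\}.
\end{equation}
Define
\begin{equation}\label{e:Kt}
\widetilde K:=M_pAM_p+\nu_1pp'+B_1B_1'=K-pq'-qp'+(p'q)pp' .
\end{equation}
The matrices $K$ and $\widetilde K$ have the same compression $K^-$ to $p^\perp$. Denote its eigenpairs by $(\mu_l^-,u_l^-)$, so that $\mu_{l+1}\le\mu^-_l\le\mu_l$. The vector $v:=B_1'p$ is standard normal and independent of $(A,p,M_pB_1)$. We have $p'\widetilde Kp=\nu_1+\|v\|^2$ and $c_l:=p'\widetilde Ku_l^-=v'B_1'u_l^-$.

\emph{A Schur complement bound.} We claim that
\begin{equation}\label{e:schur}
\sum_{l>k}\frac{c_l^2}{\mu^-_{k-1}-\mu_l^-}\le S\{\kappa_0/\sqrt\kappa+o_P(1)\}.
\end{equation}
Given $(A,p,M_pB_1)$, the terms with $l\le\epsilon S$ have total mean at most $\|M_pB_1\|^2\sum_{k<l\le\epsilon S}(\mu^-_{k-1}-\mu_l^-)^{-1}$. Since $\mu^-_{k-1}-\mu_l^-\ge\mu_k-\mu_l$, Lemma~\ref{l:edge} makes these terms negligible relative to $S$ as $\epsilon\to0$.

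For $l>\epsilon S$ the denominators are of order $S$. Use Lemma~\ref{l:mp} with $h=\theta=1$, for which $\bar g=1/(1+\sqrt\kappa)$. Replacing $\mu_{k-1}^-$ by $z=Sz(g)$ changes these terms by a factor that tends to one as $g\uparrow\bar g$. The quadratic form $\sum_lc_l^2/(z-\mu_l^-)$ in $v$ has a matrix of bounded norm, so it equals its trace up to $o_P(S)$. The resolvents of $K^-$ and $K$ at $z$ differ by a rank-one matrix of norm $O_P(1/S)$. So the trace is
\[
\tr\{B_1'(zI-K)^{-1}B_1\}+O_P(1)=S\kappa_0\,g/(1-g)+o_P(S).
\]
As $\bar g/(1-\bar g)=1/\sqrt\kappa$, this proves \eqref{e:schur}. Next,
\[
(1+\sqrt\kappa)^2-(1+\sqrt{\kappa_1})^2-\kappa_0-\frac{\kappa_0}{\sqrt\kappa}=\frac{(\sqrt\kappa-\sqrt{\kappa_1})^2}{\sqrt\kappa}=:3c_0>0 .
\]
Hence, with probability approaching one, $\mu^-_{k-1}-p'\widetilde Kp$ exceeds the left side of \eqref{e:schur} by at least $2c_0S$.

\emph{Conclusion.} Let $\mu\ge\mu_{k-1}^-$ and $\gamma=\gamma_0p+\sum_l\gamma_lu_l^-$. Maximizing first over $\gamma_l$ for $l>k$, and then over $\gamma_0$, gives
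\[
\gamma'(\widetilde K+c_0Spp'-\mu I)\gamma\le\sum_{l\le k}(\mu_l^-+\vartheta-\mu)\gamma_l^2,\qquad \vartheta:=\frac1{c_0S}\sum_{l\le k}c_l^2=O_P(1).
\]
Take $\mu=\mu_j^-+\vartheta$ for $j<k$. By the min-max principle, the $j$th eigenvalue of $\widetilde K+c_0Spp'$ is at most $\mu_j+\vartheta$. Taking the trace against $P_{\mathcal U}$ and using \eqref{e:Kt}, we obtain
\[
c_0S\|P_{\mathcal U}p\|^2\le\mathcal D(\mathcal U)+k\vartheta+2\|P_{\mathcal U}p\|\|P_{\mathcal U}q\|+|p'q|\,\|P_{\mathcal U}p\|^2 .
\]
Together with \eqref{e:q}, this proves \eqref{e:over}.
\end{proof}

\section{Preliminary Lemmas}\label{s:pre}

\begin{lemma}[Mor\'e and Sorensen, 1983]\label{l:trs}
Let $A$ be positive semidefinite, and let $w_*$ maximize $\varphi(w):=w'Aw+2v'w$ over unit vectors. Then $(z_*I-A)w_*=v$ for some $z_*\ge\|A\|$. Consequently $\varphi(w_*)-\varphi(w)=(w-w_*)'(z_*I-A)(w-w_*)$ for every unit $w$, and
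\[
\varphi(w_*)=\inf_{z>\|A\|}\{z+v'(zI-A)^{-1}v\}.
\]
\end{lemma}

\begin{lemma}[Marchenko and Pastur, 1967; Silverstein and Choi, 1995; Bai and Silverstein, 1998]\label{l:mp}
Let $B$ and $C$ be independent standard normal matrices with $m$ rows and $p_0$ and $p_1$ columns, where $(m,p_0,p_1)/S\to(1,\kappa_0,\kappa_1)$. For $h\ge0$ and $\theta>0$, put $A:=hBB'+\theta CC'$. Let $\bar g$ minimize
\[
z(g):=\frac1g+\frac{\kappa_0h}{1-hg}+\frac{\kappa_1\theta}{1-\theta g}\qquad\text{over }0<g<1/(h\vee\theta).
\]
The spectral law of $A/S$ converges to a law that has no atom in $(0,\infty)$ and has upper edge $z(\bar g)$. Moreover $\|A\|/S\pto z(\bar g)$, and $\tr\{Sz(g)I-A\}^{-1}\pto g$ for $0<g<\bar g$.
\end{lemma}

By the Sherman--Morrison formula and concentration of quadratic forms, each column $b$ of $B$ then satisfies $b'\{Sz(g)I-A\}^{-1}b\pto g/(1-hg)$. These forms are exchangeable and, with probability approaching one, uniformly bounded. So their average has the same limit.

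\begin{lemma}\label{l:edge}
Let $Z$ be an $m\times p$ standard normal matrix with $m/S\to1$ and $p/S\to c\in(0,\infty)$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $ZZ'$. For each fixed $j\ge1$,
\[
\sum_{l>j}\frac1{\mu_j-\mu_l}\pto\frac1{1+\sqrt c},\qquad \lim_{\epsilon\to0}\limsup_{S\to\infty}\E\sum_{j<l\le\epsilon S}\frac1{\mu_j-\mu_l}=0 .
\]
In particular, $\mu_j-\mu_{j+1}\pto\infty$.
\end{lemma}

\begin{proof}
Sharper estimates of this kind are known for Wigner matrices (Landon and Sosoe, 2022). A short argument suffices here. The ordered nonzero eigenvalues have density proportional to $\prod_i\mu_i^{(|m-p|-1)/2}e^{-\mu_i/2}\prod_{i<l}(\mu_i-\mu_l)$. It vanishes at $\mu_j=\mu_{j+1}$, so its derivative along a common shift of $\mu_1,\dots,\mu_j$ integrates to zero. After adding the terms from the zero eigenvalues, this gives
\[
\E\sum_{i\le j<l}\frac1{\mu_i-\mu_l}=\sum_{i\le j}\E\Big(\frac12+\frac{m-p+1}{2\mu_i}\Big)\to\frac j{1+\sqrt c}.
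\]
For the limit, $\mu_i/S\pto(1+\sqrt c)^2$. Also $S/\mu_j$ is bounded in $L^2$, because $\mu_j$ is at least the smallest eigenvalue of a $j\times j$ Wishart matrix with $p$ degrees of freedom.

The integral of $\{(1+\sqrt c)^2-x\}^{-1}$ against the limiting spectral law is $1/(1+\sqrt c)$. So, for each $i\le j$, the sum over $l>\epsilon S$ converges in probability to a constant that increases to $1/(1+\sqrt c)$ as $\epsilon\to0$. All terms are positive, so Fatou's lemma gives the second claim. The other two claims follow from it.
\end{proof}

\begin{lemma}[Brailovskaya and van Handel, 2024]\label{l:bvh}
Let $Z$ be a sum of independent centred self-adjoint $m\times m$ matrices, each of norm at most $\bar R$. Let $Z^G$ be a centred normal matrix with the same covariance. Put $v_0^2:=\|\E Z^2\|$ and $v_*^2:=\sup_{\|p\|=\|q\|=1}\E|\langle p,Zq\rangle|^2$. There is a universal constant $c_0$ such that, for all $x\ge0$,
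\[
\mathbb P\Big(\big|\|Z\|-\|Z^G\|\big|>c_0\big\{v_*x^{1/2}+\bar R^{1/3}v_0^{2/3}x^{2/3}+\bar Rx\big\}\Big)\le me^{-x}.
\]
Rectangular matrices are covered by self-adjoint dilation.
\end{lemma}

\section*{References}
{\footnotesize
\begin{description}[leftmargin=1.5em,itemsep=0pt]
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bai, Z. D. and J. W. Silverstein (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Annals of Probability} 26, 316--345.
\item Baik, J., G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.
\item Baik, J., E. Collins-Woodfin, P. Le Doussal and H. Wu (2021). Spherical spin glass model with external field. \emph{Journal of Statistical Physics} 183.
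\item Barigozzi, M. and H. Cho (2020). Consistent estimation of high-dimensional factor models when the factor number is over-estimated. \emph{Electronic Journal of Statistics} 14.
\item Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis} 34. arXiv:2201.05142, Section 2.2.1.
\item Cardoso, M., B. Ferman and M. Fernandes (2026). Treatment effect heterogeneity and interactive fixed effects: Can we control for too much? arXiv:2604.27187.
\item Chetverikov, D., B. Larsen and C. Palmer (2016). IV quantile regression for group-level treatments, with an application to the distributional effects of trade. \emph{Econometrica} 84, 809--833.
\item Choi, J., H. Kwon and Y. Liao (2023). Inference for low-rank models without estimating the rank. arXiv:2311.16440.
\item Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117.
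\item Gobillon, L. and T. Magnac (2016). Regional policy evaluation: Interactive fixed effects and synthetic controls. \emph{Review of Economics and Statistics} 98, 535--551.
\item Landon, B. and P. Sosoe (2022). Fluctuations of the overlap at low temperature in the 2-spin spherical SK model. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 58.
\item Liao, Y., X. Tong, W. Wang and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.
\item Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} 1, 457--483.
\item Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Mor\'e, J. J. and D. C. Sorensen (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing} 4, 553--572.
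\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.
\item Phillips, P. C. B. (1989). Partially identified econometric models. \emph{Econometric Theory} 5, 181--240.
\item Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54, 295--309.
\item Xu, R., J. Gao, T. Oka and Y.-J. Whang (2022). Quantile random-coefficient regression with interactive fixed effects: Heterogeneous group-level policy evaluation. arXiv:2208.03632.
\item Yin, Y. Q., Z. D. Bai and P. R. Krishnaiah (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probability Theory and Related Fields} 78, 509--521.
\end{description}
}

\end{document}
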